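# SoftREE: Instance-Optimal Fair Classification with a Finite-Sample and Distribution-Free Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FaiREE algorithm of Li, Zou and Zhang post-processes a score so that Equality of Opportunity holds within a tolerance $\alpha$, with probability $1-\delta$, under every distribution. The best known accuracy bounds under this requirement are optimal only in the minimax sense, up to logarithms, and need on the order of $\alpha^{-2}\log(1/\delta)$ positive examples per group. We determine the best attainable error at each individual distribution, as soon as there are on the order of $\alpha^{-1}\log(1/\delta)$ such examples. It is the error of the best classifier whose population Wald interval for the disparity lies in $[-\alpha,\alpha]$. We give an algorithm, SoftREE, that is fair at every sample size and attains this error. We also prove that no fair algorithm does better, even one designed for the distribution at hand. The two bounds agree up to a factor $1+\epsilon$ in the sample size and a parametric remainder.

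## 1 Introduction

A classifier used in lending or medical screening is often required to have nearly equal true positive rates in two protected groups [4]. The requirement concerns the population, whereas the classifier is tuned on a sample. Li, Zou and Zhang [1] therefore asked for algorithms that keep the disparity below $\alpha$ with high probability under every distribution.

Their algorithm, FaiREE, thresholds a given score at one order statistic per group. It certifies $M$ pairs of thresholds, and their main theorem divides the failure probability $\delta$ among them. Write $L=\log(2/\delta)$, and let $N$ be the expected number of positive examples in the group that has fewer. The theorem requires $N$ to be at least of order $L/\alpha$. For each fixed $\alpha'<\alpha$, it shows that the error is eventually no worse than that of the best $\alpha'$-fair classifier, up to a term for the inaccuracy of the score.

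The strongest later result that we know is due to Hou and Zhang [2]. They subtract a margin of order $\sqrt{L/N}$ from $\alpha$ and obtain excess risk bounds that are minimax optimal up to logarithms. This requires $N\gtrsim L/\alpha^2$. Neither paper determines the attainable accuracy in the range $L/\alpha\lesssim N\lesssim L/\alpha^2$, and neither proves optimality at a given distribution.

In this paper we do both. Let $D(\phi)$ be the disparity of a randomized classifier $\phi$, and let $\sigma(\phi)/\sqrt n$ be the asymptotic standard error of its empirical disparity. With $z$ the upper $\delta/2$ normal quantile, put
$$R_n^*=\inf\{\text{error of }\phi:\ |D(\phi)|+z\,\sigma(\phi)/\sqrt n\le\alpha\}.$$
For $N\gtrsim L/\alpha$ we prove the following, with constants that depend only on $\epsilon$.

- SoftREE has error at most $R^*_{(1-\epsilon)n}+O(N^{-1/2}+L/N)$ (Theorem 1). Its fairness guarantee needs neither a minimum sample size nor a union bound over candidates.
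- At every distribution, every fair algorithm has error at least $R^*_{(1+\epsilon)n}-O(L/N)$, except with probability $\delta^{c}$ (Theorem 2).

The infimum runs over monotone functions of the score, and nothing is assumed about the score. If the score orders each group correctly, both statements hold with the infimum over all classifiers. One consequence is a sharp threshold, $n=z^2\sigma_*^2/\alpha^2$, for approaching the fair Bayes error (Corollary 3). Below it, the hard thresholds of FaiREE can be strictly suboptimal (Section 5).

**Additional Related Works.** Fair Bayes-optimal rules and their plug-in versions are studied in [7, 8, 9]. Minimax rates under asymptotic fairness are derived in [3], and private versions of the problem in [10]. Randomized post-processing goes back to [4]. Choosing a rule on one part of the data and correcting or testing it on another appears in [5, 6]. The distribution-free law of spacings is classical [11], and order statistics were used for classification in [12] and [1].

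Variance penalties are familiar from [13, 14]. Robust and variance-penalized decisions are known to be asymptotically optimal when the failure probability tends to zero [15, 16]. Those results are close in spirit to ours, which are uniform in the distribution and also cover fixed $\delta$. Our lower bound uses the idea of a hardest one-dimensional subfamily [17].

**Paper Organization.** Section 2 defines the benchmark. Section 3 presents the algorithm and the two main theorems. Section 4 treats other fairness notions, and Section 5 solves an example. All proofs are in the Appendix.

## 2 Preliminary

We observe $n$ i.i.d. copies of $(X,A,Y)\sim P$ on $\mathcal X\times\{0,1\}^2$. A score $f(x,a)\in[0,1]$ is fixed independently of them. Let
$$\pi_a=P(A=a,Y=1)>0,\qquad \pi=\min(\pi_0,\pi_1),\qquad N=n\pi .$$
The symbols $P_a,\mathbb E_a,\mathrm{Var}_a,\mathrm{Cov}_a$ refer to the law given $A=a,Y=1$.

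A classifier is a measurable function $\phi(x,a)\in[0,1]$, the probability of predicting 1. Its true positive rates are $\theta_a(\phi)=\mathbb E_a\phi$. Its disparity, called $DEOO$ in [1], is $D(\phi)=\theta_1(\phi)-\theta_0(\phi)$. Its misclassification error is
$$R(\phi)=P(Y=1)-\sum_a\pi_a\theta_a(\phi)+\mathbb E[(1-Y)\phi].\tag{1}$$
Let $\mathcal F_{\rm all}$ be the set of all classifiers. Let $\mathcal F_f$ consist of those that are nondecreasing functions of $f$ within each group. Throughout, $\alpha\in(0,1)$ and $\delta\in(0,1/2]$.

**Definition 1 (Fair algorithm).** A possibly randomized algorithm is *$(\alpha,\delta)$-fair* if, under every distribution with $\pi>0$, its output satisfies $|D|\le\alpha$ with probability at least $1-\delta$.

**Definition 2 (Benchmark).** Let $z=\Phi^{-1}(1-\delta/2)$ and $\sigma^2(\phi)=\sum_a\mathrm{Var}_a(\phi)/\pi_a$. For real $\nu>0$, set
$$R^*_\nu(\mathcal F)=\inf\{R(\phi):\ \phi\in\mathcal F,\ |D(\phi)|+z\sigma(\phi)/\sqrt\nu\le\alpha\}.$$

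The benchmark is nonincreasing in $\nu$. The next lemma says that disparity can be removed cheaply without increasing $\sigma$.

**Lemma 1 (Thinning).** Suppose $0\le h\le\alpha$, $x\ge0$ and $|D(\phi)|+h\le\alpha+x$. Multiplying $\phi$ on one group by a suitable constant in $[0,1]$ gives $\phi'$ with
$$|D(\phi')|+h\le\alpha,\qquad\sigma(\phi')\le\sigma(\phi),\qquad R(\phi')\le R(\phi)+x.$$

**Additional Notation.** Let $\eta(x,a)=P(Y=1\mid X=x,A=a)$, and let $\phi^*_\alpha$ minimize $R$ over $\mathcal F_{\rm all}$ subject to $|D|\le\alpha$. We use $L=\log(2/\delta)>1$ and $z^2\le2\log(1/\delta)$. Positive constants $C_\epsilon,c_\epsilon$ depend only on $\epsilon$ and may change between occurrences.

## 3 SoftREE: A Rank Based Algorithm

### 3.1 The general pipeline of SoftREE

We keep the three steps of FaiREE and make two changes. A candidate is a monotone sequence of acceptance probabilities indexed by rank. Selection is carried out on a small pilot sample.

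The algorithm takes two further parameters, $\epsilon\in(0,1/3]$ and $\beta\in(0,1)$. Put $\gamma=\epsilon/20$. The first $m=\lceil\gamma n\rceil$ observations form the *pilot* sample, and the others form the *calibration* sample. Let $m_a$ and $n_a$ count their positive examples in group $a$, and let $k=\min(m_0,m_1,n_0,n_1)$.

**Step 1: Scoring.** Give each point, including a test point, the score $T=(f(X,A),\xi)$, where $\xi$ is an independent uniform variable. Order scores lexicographically. Let $r_a(t)$ be the number of positive calibration examples in group $a$ with score at most $t$.

**Step 2: Candidate Set Construction.** A *profile* $w$ is a pair of sequences $0\le w_{a,0}\le\dots\le w_{a,n_a}\le1$. It defines $\phi_w\in\mathcal F_f$, which accepts a point of group $a$ with probability $w_{a,r_a(T)}$. We retain the profiles whose probability of unfairness is at most $\delta$.

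**Step 3: Candidate Selection.** We minimize a pessimistic estimate of the error that does not use the calibration scores.

### 3.2 Application to Equality of Opportunity

#### 3.2.1 Candidate Set Construction

Let $\Delta_a=(\Delta_{a,0},\dots,\Delta_{a,n_a})$, $a=0,1$, be independent $\mathrm{Dirichlet}(1,\dots,1)$ vectors. Define
$$\mathrm{Viol}(w)=\mathbb P\Big(\Big|\sum_jw_{1,j}\Delta_{1,j}-\sum_jw_{0,j}\Delta_{0,j}\Big|>\alpha\Big),\qquad \mathcal W=\{w:\mathrm{Viol}(w)\le\delta\}.$$

**Proposition 1.** Conditionally on the pilot sample and on all labels $(A_i,Y_i)$, every fixed profile satisfies $\mathbb P(|D(\phi_w)|>\alpha)=\mathrm{Viol}(w)$.

For profiles that jump from 0 to 1, this is the Beta certificate of [1]. To describe $\mathcal W$, set
$$\bar w_a=\frac1{n_a+1}\sum_jw_{a,j},\qquad s^2(w)=\sum_a\frac{1}{(n_a+1)^2}\sum_j(w_{a,j}-\bar w_a)^2 .$$

**Proposition 2.** Let $k\ge1$. Each of the following conditions implies $w\in\mathcal W$:

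1. $|\bar w_1-\bar w_0|+\sqrt{2L}\,s(w)+L/k\le\alpha$;
2. $|\bar w_1-\bar w_0|+(1+\gamma)z\,s(w)+C_\epsilon L/k\le\alpha$.

#### 3.2.2 Candidate Selection

Let $\hat\pi_a=m_a/m$, and let $\hat F_a$ be the empirical distribution function of the positive pilot scores in group $a$. Put
$$\ell=\log(28/\beta),\qquad\rho=\sqrt{\ell/k},\qquad B(u)=\min\{\rho,\ \gamma u+9\rho^2/\gamma^2\}.$$
We predict the calibration rank of a score from above by
$$\hat r_a(t)=\min\Big\{n_a,\ \Big\lfloor(n_a+1)\big(\hat F_a(t)+4B(\hat F_a(t))\big)\Big\rfloor\Big\}.$$
Following (1), we estimate $R(\phi_w)-P(Y=1)$ by
$$\hat R(w)=-\sum_a\hat\pi_a\bar w_a+\frac1m\sum_{i\le m}(1-Y_i)\,w_{A_i,\hat r_{A_i}(T_i)} .$$

> **Algorithm 1: SoftREE for Equality of Opportunity**
>
> **Input:** the sample, $f,\alpha,\delta,\epsilon,\beta$.
> 1. Split and score the sample. If $k=0$, return $\hat\phi\equiv0$.
> 2. Choose $\hat w\in\arg\min_{w\in\mathcal W}\hat R(w)$, breaking ties by a fixed rule.
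>
> **Output:** $\hat\phi=\phi_{\hat w}$.

The minimum exists because $\mathcal W$ contains $0$ and is compact, by Fatou's lemma.

**Theorem 1.** For all $P,f,n,\alpha,\delta,\beta$, the output of Algorithm 1 satisfies the following.

1. $|D(\hat\phi)|\le\alpha$ with probability at least $1-\delta$.
2. If $N\ge C_\epsilon\alpha^{-1}\log\frac2{\delta\beta}$, then with probability at least $1-\beta$,
$$R(\hat\phi)\le R^*_{(1-\epsilon)n}(\mathcal F_f)+C_\epsilon\mathcal E_n,\qquad\text{where }\ \mathcal E_n=\sqrt{\frac{\log(2/\beta)}N}+\frac LN .$$

The quality of the score matters only when $\mathcal F_f$ is compared with $\mathcal F_{\rm all}$. Let
$$\epsilon_0=\|f-\eta\|_\infty,\qquad\omega(x)=\max_a\sup_tP(|\eta-t|\le x\mid A=a),\qquad \mathrm{App}(f)=\frac2\pi\min\{\mathbb E|f-\eta|,\ \epsilon_0\,\omega(\epsilon_0)\}.$$
Call $f$ *$\zeta$-ordered* if there are nondecreasing $g_0,g_1\ge0$ such that $g_A(f)\le\eta\le(1+\zeta)g_A(f)$ almost surely. Every strictly increasing transform of $\eta$ is $0$-ordered.

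**Proposition 3.**

1. If $f$ is $\zeta$-ordered, then $R^*_\nu(\mathcal F_f)\le R^*_\nu(\mathcal F_{\rm all})+\zeta$ for every $\nu$.
2. For any $f$, some $\phi\in\mathcal F_f$ has $|D(\phi)|\le\alpha$ and $R(\phi)\le R(\phi^*_\alpha)+\mathrm{App}(f)$.

**Corollary 1.** In Theorem 1(2), suppose also that $N\ge z^2/\alpha^2$. Then with probability at least $1-\beta$,
$$R(\hat\phi)-R(\phi^*_\alpha)\le\mathrm{App}(f)+z/\sqrt N+C_\epsilon\mathcal E_n .$$

**Remark.** Taking $\beta=e^{-cN}$ with $c$ small puts Corollary 1 in the form of the main theorem of [1]. The comparison is now at level $\alpha$ itself, and no densities are assumed. The score term in [1] is a modulus of continuity such as $\omega(\epsilon_0)$. Here it gains a factor of order $\epsilon_0$, as in the margin-based bounds of [2, 3].

**Remark.** One may replace $\mathcal W$ by the set in Proposition 2(1), returning $0$ if that set is empty. Selection is then an explicit second-order cone program. Theorem 1 holds for this version, by the same proof, with $\sqrt{2L}$ in place of $z$.

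### 3.3 Optimality at every distribution

The next theorem applies to each $P$ separately. In particular, the competing algorithm may have been built with full knowledge of $P$.

**Theorem 2.** Let $\mathcal F$ be $\mathcal F_f$ or $\mathcal F_{\rm all}$, and let $\tilde\phi\in\mathcal F$ be the output of any $(\alpha,\delta)$-fair algorithm on $n$ observations. For every $P$ with $N\ge C_\epsilon L/\alpha$,
$$\mathbb P\Big(R(\tilde\phi)<R^*_{(1+\epsilon)n}(\mathcal F)-C_\epsilon L/N\Big)\le\delta^{c_\epsilon}.$$

**Corollary 2 (Instance optimality).** Let $N\ge C_\epsilon\alpha^{-1}\log\frac2{\delta\beta}$. Suppose that some $(\alpha,\delta)$-fair algorithm with outputs in $\mathcal F_f$, given $n$ observations from $P$, has error at most $r$ with probability greater than $\delta^{c_\epsilon}$. Then SoftREE, given at least $(1+3\epsilon)n$ observations, has error at most $r+C_\epsilon\mathcal E_n$ with probability at least $1-\beta$. If $f$ is $\zeta$-ordered, the competitor may output arbitrary classifiers, and the bound is $r+\zeta+C_\epsilon\mathcal E_n$.

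A remainder of order $n^{-1/2}$ cannot be avoided in such a statement. With uninformative features and $P(Y=1)=\frac12\pm\frac1{8\sqrt n}$, the competitor knows the better constant rule, which the sample does not reliably reveal.

For the last consequence, define
$$V(s)=\inf\{R(\phi):D(\phi)=0,\ \sigma(\phi)\le s\},\qquad\sigma_*=\inf\{s\ge0:V(s)=V(\infty)\}.$$

**Corollary 3 (Sharp sample size threshold).** Fix $P$, $\delta$, $\beta$ and a $0$-ordered score. Let $\alpha=c/\sqrt n$ with $c>0$, and let $n$ be large.

1. If $c>z\sigma_*$, then SoftREE with small enough $\epsilon$ has $R(\hat\phi)-R(\phi^*_\alpha)\le O(n^{-1/2})$ with probability at least $1-\beta$.
2. If $c<z\sigma_*$, there is $d>0$, independent of $n$, such that every $(\alpha,\delta)$-fair algorithm has $R(\tilde\phi)-R(\phi^*_\alpha)\ge d$ with probability at least $d$.

## 4 Application to More Fairness Notions

Predictive Equality compares false positive rates. It reduces to Equality of Opportunity on replacing $(Y,\phi,f)$ by $(1-Y,1-\phi,1-f)$.

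Demographic Parity compares acceptance rates. For this notion, replace the event $\{A=a,Y=1\}$ by $\{A=a\}$ in the definitions of $\pi_a,P_a,m_a,n_a,r_a,\hat F_a$, and double the second term of $\hat R$.

**Theorem 3.** With these changes, Theorems 1 and 2 hold for Predictive Equality and for Demographic Parity.

## 5 A Synthetic Example

We compare the two algorithms in a model that can be solved exactly.

**Model 1.** The attribute $A$ is a fair coin, independent of $(X,Y)$. The feature $X$ is uniform on $[0,1]$, and $f=X$. For some $q\in(0,1/2)$, we have $\eta=q$ when $X\le1/2$ and $\eta=1-q$ otherwise.

**Proposition 4.** In Model 1, $\sigma_*^2=8q(1-q)$ and $V(s)=\frac12-(\frac12-q)\min\{1,s/\sigma_*\}$. Fix $t\in(0,1)$ and $\delta,\beta,\epsilon$, put $\alpha=tz\sigma_*/\sqrt n$, and let $n\to\infty$.

1. With probability at least $1-\beta$, SoftREE has error at most $\frac12-\sqrt{1-\epsilon}\;t\,(\frac12-q)+o(1)$.
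2. Every classifier in FaiREE's candidate set has error at least $\frac12-t^2(\frac12-q)-o_P(1)$. This holds even if the set is built from the whole sample at the uncorrected level $\delta$.

For example, take a quarter of the critical sample size, so that $t=1/2$. SoftREE then keeps almost half of the Bayes classifier's advantage over guessing, and FaiREE keeps at most a quarter. The ratio is unbounded as $t\to0$.

## 6 Conclusion and discussion

At each distribution, the accuracy compatible with a distribution-free fairness guarantee is given by one convex program, and randomized rank rules attain it.

The results have three limitations. We have not made $C_\epsilon$ and $c_\epsilon$ explicit. When $\alpha$ and $\delta$ are both fixed, our remainder gives the rate $N^{-1/2}$, but neither its constant nor the faster rates possible under margin conditions. Finally, we do not treat group-blind rules, which [2] covers, or Equalized Odds, where one set of ranks cannot make both error rates pivotal.

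## References

1. P. Li, J. Zou, L. Zhang. FaiREE: Fair classification with finite-sample and distribution-free guarantee. ICLR, 2023. arXiv:2211.15072.
2. X. Hou, L. Zhang. Finite-sample and distribution-free fair classification: Optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.
3. X. Zeng, G. Cheng, E. Dobriban. Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216.
4. M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
5. B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. COLT, 2017.
6. P. Thomas et al. Preventing undesirable behavior of intelligent machines. Science, 2019.
7. E. Chzhen, C. Denis, M. Hebiri, L. Oneto, M. Pontil. Leveraging labeled and unlabeled data for consistent fair binary classification. NeurIPS, 2019.
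8. X. Zeng, E. Dobriban, G. Cheng. Bayes-optimal classifiers under group fairness. arXiv:2202.09724.
9. R. Xian, L. Yin, H. Zhao. Fair and optimal classification via post-processing. ICML, 2023.
10. G. Xue, Y. Yu. Federated fairness-aware classification under differential privacy. arXiv:2603.24392.
11. J. Tukey. Non-parametric estimation II. Ann. Math. Statist., 1947.
12. X. Tong, Y. Feng, J. J. Li. Neyman–Pearson classification algorithms and NP receiver operating characteristics. Science Advances, 2018.
13. A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
14. J. Duchi, H. Namkoong. Variance-based regularization with convex objectives. JMLR, 2019.
15. B. Van Parys, P. Mohajerin Esfahani, D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. Management Science, 2021.
16. A. Bennouna, B. Van Parys. Learning and decision-making with data: Optimal formulations and phase transitions. arXiv:2109.06911.
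17. D. Donoho, R. Liu. Geometrizing rates of convergence, III. Ann. Statist., 1991.
18. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.
19. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

## A Appendix

The algorithm uses scores only through comparisons. Let $G$ be the distribution function of $f(X,A)$. In the proofs we replace $T$ by $G(f-)+\xi\,(G(f)-G(f-))$. This variable is uniform on $[0,1]$, almost surely preserves all comparisons, and satisfies $f=G^{-1}(T)$ almost surely. In particular, $F_a(t)=P_a(T\le t)$ is continuous.

### A.1 Proofs of Lemma 1 and Proposition 1

*Lemma 1.* Scale $\phi$ in the group with the larger true positive rate so that this rate falls by $\min\{x,|D(\phi)|\}$. Then $|D(\phi')|=(|D(\phi)|-x)_+\le\alpha-h$. Neither the variances nor the last term of (1) increase, and the middle term of (1) increases by at most $x$. ∎

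*Proposition 1.* Given the conditioning, the values $F_a(T_i)$ of the positive calibration examples are independent uniforms. Let $U_{a,j}$ be their order statistics, with $U_{a,0}=0$ and $U_{a,n_a+1}=1$. Then
$$\theta_a(\phi_w)=\sum_{j=0}^{n_a}w_{a,j}(U_{a,j+1}-U_{a,j}).\tag{2}$$
The two vectors of spacings are independent and $\mathrm{Dirichlet}(1,\dots,1)$. ∎

### A.2 Proof of Proposition 2

Write $s=s(w)$, $Z_a=\sum_j(w_{a,j}-\bar w_a)\Delta_{a,j}$ and $Z=Z_1-Z_0$. It suffices to bound the $(1-\delta)$-quantile of $|Z|$.

Take independent $\Gamma_a\sim\mathrm{Gamma}(n_a+1)$ and put
$$Z'=Z_1\frac{\Gamma_1}{n_1+1}-Z_0\frac{\Gamma_0}{n_0+1}.$$
Then $Z=\mathbb E[Z'\mid\Delta_0,\Delta_1]$. Moreover $Z'=\sum_ic_iE_i$, where the $E_i$ are independent standard exponentials and
$$\sum_i c_i=0,\qquad\sum_i c_i^2=s^2,\qquad|c_i|\le1/k.$$
By Jensen's inequality, for $|t|<k$,
$$\log\mathbb Ee^{tZ}\le\sum_i\big(-\log(1-tc_i)-tc_i\big)\le\frac{t^2s^2}{2(1-|t|/k)}.$$
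The sub-gamma tail bound [19, §2.4] gives $\mathbb P(|Z|>s\sqrt{2L}+L/k)\le2e^{-L}=\delta$. This proves part 1.

Since $z/\sqrt{2L}\to1$ as $\delta\to0$, part 2 follows from part 1 for $\delta$ below some $\delta_1(\gamma)$. On the remaining range $\delta\in[\delta_1,1/2]$, compactness gives $g>0$ such that
$$2\big(1-\Phi((1+\gamma)z)\big)\le\delta-g.$$

Suppose $ks>M_0$, where $M_0$ is to be chosen. By the Berry–Esseen theorem, $Z'/s$ is within $O(1/M_0)$ of the standard normal in Kolmogorov distance. Also
$$\mathbb E(Z'-Z)^2=\sum_a\frac{\mathbb EZ_a^2}{n_a+1}\le\frac{s^2}k,$$
and $k>2M_0^2$ because $s^2\le1/(2k)$. For $M_0=M_0(\gamma)$ large enough, $Z/s$ is therefore within $g/2$ of the standard normal. Hence $\mathbb P(|Z|>(1+\gamma)zs)\le\delta$.

If instead $ks\le M_0$, then $s\sqrt{2L}+L/k\le(2M_0+1)L/k$, and part 1 applies. ∎

### A.3 Proof of Theorem 1

The profile $\hat w$ is a function of the pilot sample and of $n_0,n_1$. Part 1 thus follows from Proposition 1.

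For part 2 we use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [18]. It states that the empirical distribution function of $k'$ i.i.d. real variables has uniform error above $x$ with probability at most $2e^{-2k'x^2}$.

**Lemma 2.** The empirical distribution function $\hat U$ of $k'\ge k$ independent uniforms satisfies $|\hat U(u)-u|\le B(u)$ for all $u\in[0,1]$, with probability at least $1-4e^{-\ell}$.

*Proof.* By DKW, the bound $\rho$ fails with probability at most $2e^{-\ell}$.

For the other bound, let $d=3\ell/(\gamma^2k')$. At a grid point $u=jd<1$, put $y=\gamma u+d$. Bernstein's inequality gives
$$\mathbb P(|\hat U(u)-u|>y)\le2\exp\Big(-\frac{k'y^2}{2u+2y/3}\Big)\le2e^{-k'\gamma y/3}\le2e^{-\ell(j+1)}.$$
The sum over $j\ge1$ is at most $2e^{-\ell}$, and there is no error at $0$ or $1$. By monotonicity between grid points,
$$|\hat U(u)-u|\le\gamma u+3d\le\gamma u+9\rho^2/\gamma^2\quad\text{for all }u.\qquad∎$$

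**The good event.** With probability at least $1-28e^{-\ell}=1-\beta$, the following hold for $a=0,1$.

- (a) $m_a\ge\gamma n\pi_a/2$ and $n_a\ge(1-3\gamma)n\pi_a$.
- (b) For all $t$, both $\hat F_a(t)$ and $r_a(t)/n_a$ are within $B(F_a(t))$ of $F_a(t)$.
- (c) $|\hat\pi_a-\pi_a|\le\rho$. Moreover, for every nondecreasing $\psi:[0,1]\to[0,1]$, the pilot average of $\mathbf 1\{Y=0,A=a\}\psi(T)$ is within $\rho$ of its expectation.

Indeed, (a) fails with probability at most $4e^{-\ell}$, by Chernoff's bound and the hypothesis on $N$. Statement (b) fails with probability at most $16e^{-\ell}$, by Lemma 2 applied given the labels.

Statement (c) fails with probability at most $8e^{-\ell}$, by Hoeffding's inequality and DKW at deviation $\sqrt{\ell/m}\le\rho$. Here DKW is applied to the variable equal to $T$ on $\{Y=0,A=a\}$ and to $-1$ elsewhere, and then integrated over the level sets of $\psi$.

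We work on this event. By (a), $k\ge\gamma N/2$, so $\rho\le C_\epsilon\sqrt{\ell/N}$.

**Step 1: predicted ranks.** Let $J(u)=u+7B(u)$ and $u=F_a(t)$. Since $B$ is $\gamma$-Lipschitz, (b) gives $\frac12B(u)\le B(\hat F_a(t))\le\frac32B(u)$. Hence
$$\frac{r_a(t)}{n_a+1}\le u+B(u)\le\hat F_a(t)+4B(\hat F_a(t))\le J(u).$$
As $r_a(t)$ is an integer not exceeding $n_a$, it follows that
$$r_a(t)\le\hat r_a(t)\le(n_a+1)J(F_a(t)).\tag{3}$$

**Step 2: the estimate is pessimistic.** Let $w$ be any profile. By (b), $U_{a,j}\le j/(n_a+1)+2\rho$. Summation by parts in (2) then gives $\theta_a(\phi_w)\ge\bar w_a-2\rho$.

By (3), $w_{a,r_a(t)}\le w_{a,\hat r_a(t)}$. The right side is nondecreasing in $t$, so (c) applies to it. Substituting in (1),
$$R(\phi_w)\le P(Y=1)+\hat R(w)+6\rho.\tag{4}$$

**Step 3: a profile that imitates a given classifier.** Put $\kappa=z/\sqrt{(1-\epsilon)n}$. Fix $\phi\in\mathcal F_f$ with $|D(\phi)|+\kappa\sigma(\phi)\le\alpha$, and write $\theta_a=\theta_a(\phi)$. Almost surely $\phi=\psi_A(T)$, with each $\psi_a$ nondecreasing.

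Define $v_a=\psi_a\circ F_a^{-1}$ on $(0,1]$ and $v_a(0)=0$. Then $v_a(F_a(t))\le\psi_a(t)$ for all $t$. Under the uniform law, $v_a$ has mean $\theta_a$ and variance $\mathrm{Var}_a(\phi)$.

The map $J$ is piecewise linear with slopes in $[1,1+7\gamma]$. It satisfies $u\le J(u)\le u+7\rho$ and $J(0)\le63\rho^2/\gamma^2$. Let $\tilde v_a=v_a\circ J^{-1}$ on $[J(0),J(1)]$ and $\tilde v_a=0$ below $J(0)$. Define the profile
$$w_{a,j}=\tilde v_a\big(j/(n_a+1)\big).$$

By (3), $w_{a,\hat r_a(t)}\le v_a(F_a(t))\le\psi_a(t)$. Since $v_a((y-7\rho)_+)\le\tilde v_a(y)\le v_a(y)$ on $[0,1]$, comparing the left Riemann sum with the integral gives
$$\theta_a-8\rho\le\bar w_a\le\theta_a.\tag{5}$$
These two facts and (c) yield
$$P(Y=1)+\hat R(w)\le R(\phi)+12\rho.\tag{6}$$

A change of variables shows that
$$\int_0^1(\tilde v_a-\theta_a)^2\le J(0)+(1+7\gamma)\mathrm{Var}_a(\phi).$$
The integrand has total variation at most 1. Its Riemann sum therefore exceeds the integral by at most $1/(n_a+1)\le\rho^2$. Using (a), we obtain
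$$s^2(w)\le\frac{1+7\gamma}{1-3\gamma}\cdot\frac{\sigma^2(\phi)}n+\frac{128\,\ell}{\gamma^2k^2}.\tag{7}$$

**Step 4: making the profile a candidate.** Let $h=(1+\gamma)zs(w)+C_\epsilon L/k$ be the margin in Proposition 2(2). Since $\epsilon=20\gamma$,
$$(1+\gamma)^2(1+7\gamma)(1-\epsilon)\le e^{-11\gamma}\le(1-\gamma)^2(1-3\gamma).$$
Together with (7) and $z\sqrt\ell\le L+\ell$, this gives
$$h\le(1-\gamma)\kappa\sigma(\phi)+C_\epsilon(L+\ell)/N.$$
The hypothesis on $N$ makes the last term at most $\gamma\alpha$, so $h\le\alpha$. By (5),
$$|\bar w_1-\bar w_0|+h\le\alpha+x,\qquad x=8\rho+C_\epsilon(L+\ell)/N.$$

As in Lemma 1, scale the sequence with the larger mean so that its mean falls by $\min\{x,|\bar w_1-\bar w_0|\}$. The resulting profile $w'$ satisfies
$$|\bar w'_1-\bar w'_0|+h\le\alpha,\qquad s(w')\le s(w),\qquad\hat R(w')\le\hat R(w)+x.$$
By Proposition 2, $w'\in\mathcal W$, so $\hat R(\hat w)\le\hat R(w')$. Combining this with (4) and (6),
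$$R(\hat\phi)\le R(\phi)+18\rho+x\le R(\phi)+C_\epsilon\mathcal E_n.$$
The good event does not depend on $\phi$, so we may take the infimum over $\phi$. ∎

### A.4 Proof of Theorem 2

Define the semi-inner product
$$\langle\phi,\psi\rangle=\sum_a\frac{\mathrm{Cov}_a(\phi,\psi)}{n\pi_a},$$
so that $\|\phi\|=\sigma(\phi)/\sqrt n$. For a large constant $M_0=M_0(\epsilon)$ chosen below, put
$$y_0=\frac z{\sqrt{1+\epsilon}},\qquad y=\frac z{\sqrt{1+\epsilon/2}},\qquad\tau=\frac{M_0\sqrt L}N.$$
Note that $y\tau\le2M_0L/N$. It suffices to bound the probability that $\tilde\phi$ lies in the convex set
$$\mathcal C=\{\phi\in\mathcal F:R(\phi)<R^*_{(1+\epsilon)n}(\mathcal F)-y\tau\},$$
which we may assume to be nonempty.

**Step 1: a separating direction.** Every $\phi\in\mathcal C$ satisfies
$$|D(\phi)|+y\|\phi\|>\alpha+y\tau.\tag{8}$$
Otherwise $y_0\|\phi\|\le(y_0/y)(\alpha+y\tau)\le\alpha$, by the hypothesis on $N$. Lemma 1 with $h=y_0\|\phi\|$ and $x=y\tau$ would then give $R^*_{(1+\epsilon)n}(\mathcal F)\le R(\phi)+y\tau$, a contradiction.

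The function $|D(\phi)|+y\sqrt{\|\phi\|^2+\tau^2}$ is convex and continuous on $L^2(P)$. It attains its minimum over the closure of $\mathcal C$, which is bounded and convex, at some classifier $\phi^\circ$. Set
$$\lambda=\sqrt{\|\phi^\circ\|^2+\tau^2},\qquad S(\phi)=\langle\phi^\circ,\phi\rangle/\lambda.$$
By first-order optimality, there is a subgradient $b\in[-1,1]$ of $|\cdot|$ at $D(\phi^\circ)$ such that, on $\mathcal C$,
$$bD(\phi)+yS(\phi)\ge|D(\phi^\circ)|+y\|\phi^\circ\|^2/\lambda.$$
Now $\|\phi^\circ\|^2/\lambda=\lambda-\tau^2/\lambda>\|\phi^\circ\|-\tau$, and $\phi^\circ$ satisfies the non-strict form of (8). Therefore
$$bD(\phi)+yS(\phi)>\alpha\qquad\text{for all }\phi\in\mathcal C.\tag{9}$$
After exchanging the names of the groups if necessary, we may assume $b\ge0$.

**Step 2: a one-parameter family.** Let
$$H=\sum_a(2a-1)\,\mathbf 1\{A=a,Y=1\}\,\frac{\phi^\circ-\theta_a(\phi^\circ)}{n\pi_a\lambda}.$$
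Then
$$\mathbb EH=0,\qquad n\mathbb EH^2=\|\phi^\circ\|^2/\lambda^2\le1,\qquad|H|\le\frac1{M_0\sqrt L}.$$
For $|t|<M_0$, define the probability law $dQ_t=(1+tH)\,dP$. It has the same $\pi_0,\pi_1$ as $P$, and the disparity of $\phi$ under it is
$$D_t(\phi)=D(\phi)+tS(\phi).$$
Write $\mathbb Q_t$ for the joint law of the sample and the algorithm's randomness under $Q_t$. Let $\Lambda_t=d\mathbb Q_t/d\mathbb P$. Since the algorithm is fair,
$$\mathbb Q_t(|D_t(\tilde\phi)|>\alpha)\le\delta.\tag{10}$$

**Step 3: small $\delta$.** The left side of (9) equals $\frac{1+b}2D_y(\phi)-\frac{1-b}2D_{-y}(\phi)$. Every $\phi\in\mathcal C$ therefore has $|D_t(\phi)|>\alpha$ for $t=y$ or for $t=-y$.

Let $q=\epsilon/8$, and take $M_0$ so large that $(1+q)(1-2/M_0)^{-3}\le1+\epsilon/4$. For $t=\pm y$ we have $|tH|\le2/M_0$. Taylor's formula for $(1+x)^{-q}$ gives
$$\mathbb E\Lambda_t^{-q}\le\exp\big(q(1+\epsilon/4)y^2/2\big)\le\delta^{-q\vartheta},\qquad\vartheta=\frac{1+\epsilon/4}{1+\epsilon/2}<1.$$
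For the event $E$ in (10), Hölder's inequality yields
$$\mathbb P(E)\le\mathbb Q_t(E)^{\frac q{1+q}}\big(\mathbb E\Lambda_t^{-q}\big)^{\frac1{1+q}}\le\delta^{2c_1},\qquad c_1=\frac{q(1-\vartheta)}{2(1+q)}.$$
Thus $\mathbb P(\tilde\phi\in\mathcal C)\le2\delta^{2c_1}$. This is at most $\delta^{c_1}$ whenever $\delta\le\delta_0:=2^{-1/c_1}$.

**Step 4: $\delta\in[\delta_0,1/2]$.** By compactness, there is $g=g(\epsilon)>0$ with $2\Phi(y)-1\le1-\delta-g$ on this range. Let $K=\lceil2/g\rceil$ and $t_j=(2j+1)y$ for $0\le j\le K$. These points are bounded by a constant $\bar t=\bar t(\epsilon)$.

We claim that, for $M_0>\bar t$ large enough in terms of $\epsilon$,
$$\mathrm{TV}(\mathbb Q_{t_{j-1}},\mathbb Q_{t_j})\le1-\delta-g/2\qquad(1\le j\le K).\tag{11}$$
If not, take a sequence of counterexamples with $M_0\to\infty$. Pass to a subsequence on which $j$ is fixed, $\delta$ converges, and $n\mathbb EH^2\to v\le1$. Under $\mathbb Q_{t_{j-1}}$, the log-likelihood ratio $W=\log(\Lambda_{t_j}/\Lambda_{t_{j-1}})$ is a sum of i.i.d. terms that tend to zero uniformly. By Taylor's formula, its mean tends to $-2y^2v$ and its variance to $4y^2v$. Lindeberg's theorem gives
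$$\mathrm{TV}=\mathbb E_{\mathbb Q_{t_{j-1}}}(1-e^W)_+\to2\Phi(y\sqrt v)-1\le1-\delta-g,$$
a contradiction. This proves (11).

Let $p=\mathbb P(\tilde\phi\notin\mathcal C)$. Since $\mathbb E\Lambda_t^2\le e^{t^2}$, the Cauchy–Schwarz inequality gives
$$\mathbb Q_t(\tilde\phi\notin\mathcal C)\le p':=\big(pe^{\bar t^2}\big)^{1/2}\qquad(|t|\le\bar t).\tag{12}$$

Suppose that $\phi\in\mathcal C$, $t\ge y$, $bt\le y$ and $|D_t(\phi)|\le\alpha$. Substituting $D(\phi)\le\alpha-tS(\phi)$ in (9) gives $(y-bt)S(\phi)>(1-b)\alpha$. Since $0\le y-bt\le(1-b)y$, we conclude that
$$bt<y\qquad\text{and}\qquad S(\phi)>\alpha/y.\tag{13}$$

*Case $bt_K\ge y$.* Take $t=y/b\in[y,t_K]$. By (13), no member of $\mathcal C$ has $|D_t|\le\alpha$. Then (10) and (12) give $p'\ge1-\delta\ge1/2$.

*Case $bt_K<y$.* Consider the events $E_j=\{\tilde\phi\in\mathcal C,\ |D_{t_j}(\tilde\phi)|\le\alpha\}$. On any of them, (13) shows that consecutive values of $D_{t_j}(\tilde\phi)$ increase by $2yS(\tilde\phi)>2\alpha$. The events are therefore disjoint. By (10) and (12),
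$$(K+1)(1-\delta-p')\le\sum_j\mathbb Q_{t_j}(E_j)\le\mathbb E\max_j\Lambda_{t_j}.$$
By (11),
$$\mathbb E\max_j\Lambda_{t_j}\le1+\sum_{j=1}^K\mathbb E(\Lambda_{t_j}-\Lambda_{t_{j-1}})_+\le1+K(1-\delta-g/2).$$
Hence $(K+1)p'\ge Kg/2-\delta\ge1/2$.

In both cases $p\ge c_2:=e^{-\bar t^2}/(4(K+1)^2)$. Choose $c_\epsilon\in(0,c_1]$ with $1-c_2\le\delta_0^{c_\epsilon}$. Then $\mathbb P(\tilde\phi\in\mathcal C)\le\delta^{c_\epsilon}$ for all $\delta\le1/2$. ∎

### A.5 Proof of Proposition 3

*Part 1.* Given $\phi\in\mathcal F_{\rm all}$, let $v_a:[0,1]\to[0,1]$ be its quantile function under $P_a$. In group $a$, set
$$\psi=v_a(F_a(T))\,\mathbf 1\{g_a(f)>0\}.$$
This rule is nondecreasing in $T$ and vanishes where $\eta=0$. Under each $P_a$ it has the same law as $\phi$, so it has the same $\theta_a$ and $\sigma$.

The functions $\psi$ and $1/g_a(f)$ are oppositely ordered. The rearrangement inequality therefore gives
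$$\mathbb E[\psi;A=a]=\pi_a\mathbb E_a\frac\psi\eta\le\pi_a\mathbb E_a\frac\psi{g_a(f)}\le\pi_a\mathbb E_a\frac\phi{g_a(f)}\le(1+\zeta)\,\mathbb E[\phi;A=a].$$
Since $R(\phi)=P(Y=1)+\mathbb E\phi-2\sum_a\pi_a\theta_a(\phi)$, we get $R(\psi)\le R(\phi)+\zeta$. Averaging $\psi$ over $\xi$ yields a member of $\mathcal F_f$ with the same $R$ and $D$ and no larger $\sigma$.

*Part 2.* We use the threshold family of [7, 8]. For $\lambda\in[-\pi_0,\pi_1]$, let $c_a=2-(2a-1)\lambda/\pi_a$, which lies in $[1,2/\pi]$. Every classifier satisfies
$$R(\phi)+\lambda D(\phi)=P(Y=1)-\mathbb E[(c_A\eta-1)\phi].$$

Consider the rules $\mathbf 1\{c_af>1\}+u_a\mathbf 1\{c_af=1\}$ with $u_a\in[0,1]$. Their disparities fill an interval $[D^-(\lambda),D^+(\lambda)]$. The function $D^-$ is nonincreasing and right-continuous, has left limits $D^+$, and satisfies $D^-(\pi_1)\le0$.

If the interval at $0$ meets $[-\alpha,\alpha]$, take $\lambda=0$. If $D^-(0)>\alpha$, take the least $\lambda$ with $D^-(\lambda)\le\alpha$. The remaining case is symmetric. In each case we obtain $\phi\in\mathcal F_f$ with $|D(\phi)|\le\alpha$ and $\lambda D(\phi)=|\lambda|\alpha$. Hence
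$$R(\phi)-R(\phi^*_\alpha)\le\mathbb E[(c_A\eta-1)(\phi^*_\alpha-\phi)].$$
The integrand can be positive only where $1/c_A$ lies between $\eta$ and $f$. There it is at most $c_A|f-\eta|$, and that event has probability at most $\omega(\epsilon_0)$. ∎

### A.6 Proofs of Corollaries 1–3

*Corollary 1.* Every classifier has $\sigma^2\le1/(2\pi)$, so $z\sigma/\sqrt{(1-\epsilon)n}\le z/\sqrt N\le\alpha$. Apply Lemma 1 with $h=x=z/\sqrt N$ to the rule of Proposition 3(2), and then apply Theorem 1.

*Corollary 2.* Theorem 2 forces $r\ge R^*_{(1+\epsilon)n}(\mathcal F)-C_\epsilon L/N$, where $\mathcal F$ is the competitor's class. Since $(1-\epsilon)(1+3\epsilon)\ge1+\epsilon$, Theorem 1 and Proposition 3(1) give both claims.

*Corollary 3.* Lemma 1 with $h=x=\alpha$ gives
$$V(\alpha\sqrt\nu/z)-\alpha\le R^*_\nu(\mathcal F_{\rm all})\le V(\alpha\sqrt\nu/z),\qquad V(\infty)-\alpha\le R(\phi^*_\alpha)\le V(\infty).\tag{14}$$
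Since $N\alpha\to\infty$, both theorems apply for large $n$. For part 1, choose $\epsilon$ with $\sqrt{1-\epsilon}\,c>z\sigma_*$, and use Theorem 1 with Proposition 3(1). For part 2, choose $\epsilon$ with $\sqrt{1+\epsilon}\,c<z\sigma_*$. Then $V(\sqrt{1+\epsilon}\,c/z)>V(\infty)$, and Theorem 2 gives the claim. ∎

### A.7 Proof of Theorem 3

Predictive Equality follows by the stated relabeling. For Demographic Parity, identity (1) becomes
$$R(\phi)=P(Y=1)-\sum_a\pi_a\theta_a(\phi)+2\,\mathbb E[(1-Y)\phi].$$
Besides (1), Sections A.1–A.4 use only that the event defining $P_a$ is determined by the labels and contained in $\{A=a\}$. They apply unchanged, except that the constants 6 and 12 in (4) and (6) become 8 and 14. ∎

### A.8 Proof of Proposition 4

For a classifier $\phi$, let $d_a$ be its average over $X>1/2$ minus its average over $X\le1/2$ in group $a$. Put $d=(d_0+d_1)/2\le1$. Then
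$$R(\phi)=\tfrac12-(\tfrac12-q)d,\qquad\sigma^2(\phi)\ge4q(1-q)(d_0^2+d_1^2)\ge8q(1-q)d^2.$$
For $d\in[0,1]$, the rule $d\,\mathbf 1\{X>1/2\}$ attains equality and has $D=0$. This determines $V$ and $\sigma_*$. Part 1 follows from (14), Proposition 3(1) and Theorem 1.

For part 2, let $n_a$ now count all positive examples in group $a$, so that $n_a/n\to1/4$ almost surely. FaiREE certifies ranks $(k_0,k_1)$ only if independent variables $Z_a\sim\mathrm{Beta}(k_a,n_a+1-k_a)$ satisfy $\mathbb P(|Z_0-Z_1|>\alpha)\le\delta$.

Take any sequence of certified pairs, and pass to a subsequence on which both ratios $k_a/n_a$ converge. Since $\alpha\to0$, they have a common limit $u$. After centering, $\sqrt n(Z_0-Z_1)$ converges in law to a normal variable with variance $8u(1-u)$. An interval of length $2tz\sigma_*$ can carry mass $1-\delta$ under this law only if
$$u(1-u)\le t^2q(1-q).$$
This forces $\min(u,1-u)\le q$, and hence $\min(u,1-u)\le t^2q$.

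By the Glivenko–Cantelli theorem, both true positive rates tend to $1-u$. Therefore
$$d_a\to\min\Big\{\frac uq,\frac{1-u}{1-q}\Big\}\le t^2,$$
which proves part 2. ∎
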